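# On a Virtual Network Function Placement and Routing problem with arbitrary chain orders: tight bounds for planar networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Each demand in a network must follow a simple path that meets $k$ Virtual Network Functions in an order chosen by the demand. If one node can host all the functions, the order is known to be irrelevant. We ask how many instances are needed to serve every order when a node can host only one function. We prove that every planar network with $n$ nodes needs $\Omega(\max\{k,k^{5/2}/\sqrt n\})$ instances, and that no placement exists unless $n=\Omega(k^{5/3})$. Without link and service capacities, the square grid attains both bounds up to constant factors, for all origins and destinations at once. The lower bound on the number of instances persists when a node can host any fixed fraction, smaller than one, of the functions. It rests on a counting theorem: simple paths can visit $p$ given nodes of an $n$-node planar graph in at most $(C\sqrt{n/p})^p$ orders, for an absolute constant $C$.

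## 1 Introduction

Network services such as filtering, encryption and compression can be run as Virtual Network Functions (VNFs) on servers attached to the nodes of a network. A demand asks for a chain of such functions, and different demands may need the same functions in different orders. The operator installs VNF instances and routes each demand through them. When loops are forbidden, a demand cannot return to a node it has left, so an instance that is met too early is of no use.

Addis, Carello, De Bettin and Gao [1] study this problem with simple path routing. They show that a chain reduces to a single function when the VNFs have equal capacities and a node can host an instance of every type [1, Property 3.1]. They then observe that it makes no difference whether the demands ask for no order, one common order or different orders. The argument places all the functions on one server, which can apply them in any order. Limited memory, specialized hardware or isolation rules may exclude such a placement.

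The goal of this paper is to determine what the order costs when the hypothesis on the servers fails. There are $k$ VNF types, a node can host at most $h<k$ of them, and the placement must serve every order. We disregard link and service capacities, so that the cost comes only from the order and the simple path constraint.

For $h=1$, a ring needs $\Theta(k)$ instances if the order is common and $\Theta(k^2)$ if it is arbitrary. A larger network with more routes can replace instances by detours. We determine this exchange for planar networks: the number $L$ of instances and the number $n$ of nodes must satisfy
$$nL^2=\Omega(k^5).$$
The square grid attains this bound, up to a constant factor, from $n=\Theta(k^{5/3})$ to $n=\Theta(k^3)$. Below this range no planar network can serve all the orders, and above it $O(k)$ instances suffice. The inequality holds, with another constant, even if each node can host 99% of the types. Thus the reduction of [1] has no approximate version for such servers.

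Section 2 reviews the related work. Section 3 defines the problem and treats the ring and the full mesh. Section 4 states the main theorem and proves the lower bound. Section 5 gives the construction on the grid, and Section 6 concludes.

## 2 Related work

We group the earlier work into three lines: VNF placement, sequences containing all permutations, and planar permutation networks.

The simple path model is taken from [1] and its journal version [2], which discuss complexity and integer programming formulations. Allybokus et al. [4] model partial orders and rules that forbid placing two functions on one node. Lukovszki, Rost and Schmid [18] give approximation algorithms for a single function. These works optimize a given instance and do not bound the number of instances as a function of the length of the chain.

If the network is a path traversed in one direction and $h=1$, our question is Karp's problem on the shortest sequence containing all permutations of $k$ symbols as subsequences. Its length is $(1+o(1))k^2$, by the lower bound of Kleitman and Kwiatkowski [15]; Radomirović [21] gives a construction of length $\lceil k^2-7k/3+19/3\rceil$ for $k\ge7$. Engen and Vatter [9] survey this problem and its cyclic version, due to Gupta. These results provide planar networks with about $k^2$ nodes and $k^2$ instances.

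The opposite case, with one instance per type, is close to permutation layout. Cutler and Shiloach [8] realize all pairings of $k$ terminals by disjoint paths in a grid with $O(k^3)$ nodes. Aggarwal et al. [3] prove that this is optimal for grids, and Klawe and Leighton [14] prove it for all planar graphs. The latter paper is the closest to ours. We borrow from it the plan of combining planar separators with crossing numbers, and a similar use of crossing numbers appears in Pach and Wenger [20]. These lower bounds concern fixed terminals. They do not apply when each demand can choose among many instances of each type, because a permutation that is hard for one choice may be easy for another.

To handle this freedom we count the realizable orders, to within a factor exponential in the number of terminals. The count uses divisions of planar graphs in the manner of Frederickson [11], recursive bisection as in Bhatt and Leighton [6], and the encoding of a graph by differences along a separator ordering, as in Blandford, Blelloch and Kash [7]. Our construction uses the parallel tracks of permutation layouts and the random replication behind cuckoo hashing [10] and batch codes [13]. To the best of our knowledge, the counting theorem, the relation $nL^2=\Theta(k^5)$ and the exponent $5/3$ are new.

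## 3 Problem description and properties

The network is an undirected graph $G$ with $n$ nodes, whose links can be used in both directions. The set of VNF types is $F=\{1,\dots,k\}$, with $k\ge2$. An integer $h\ge1$ limits the number of types on a node.

**Definition 3.1.** A *placement* assigns to each node $v$ a set $F_v\subseteq F$ with $|F_v|\le h$. Its *cost* is the number of instances, $L=\sum_v|F_v|$.

**Definition 3.2.** A *chain* is a sequence of distinct types. It is *complete* if it has length $k$. A simple path *serves* a sequence $f_1,\dots,f_s$ of types if it meets, in this order, nodes $v_1,\dots,v_s$ with $f_i\in F_{v_i}$. Consecutive nodes $v_i$ may coincide.

As in [1], a node can therefore apply its functions in any order, and a demand can cross a node without using it.

**Definition 3.3.** A placement is *universal* if, for all distinct nodes $o,t$ and every complete chain, some simple path from $o$ to $t$ serves the chain. It is *weakly universal* if every complete chain is served by some simple path, whatever its ends.

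### 3.1 General remarks

We prove lower bounds for weakly universal placements and upper bounds for universal ones. The lower bounds remain valid if links are directed, capacities are imposed, or some nodes cannot host a VNF, since all these restrictions only remove solutions.

If a path serves a chain, the reversed path serves the reversed chain. We also use Menger's theorem in the following form. In a biconnected graph, any two node sets $X,Y$ of size at least two are joined by two disjoint paths, each meeting $X$ only in its first node and $Y$ only in its last. A path may consist of one node.

If $h=k$ and $G$ is biconnected, one node hosting all the types is a universal placement, since it lies on a simple path between any two nodes. If $h=1$ and $G$ is a full mesh with at least $3k$ nodes, three instances per type suffice, since each type then has an instance outside $\{o,t\}$.

**Remark 3.1.** Sparse non-planar networks also need few instances. A Beneš network [5] has bounded degree and $O(k\log k)$ nodes, and it realizes any bijection between $k$ inputs and $k$ outputs by node-disjoint paths. For each type $f$, add a node that hosts $f$ and is adjacent to input $f$ and output $f$. Routing input $f_i$ to output $f_{i+1}$ serves the chain $f_1,\dots,f_k$. This is a weakly universal placement of cost $k$.

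### 3.2 Impact of the order on rings and biconnected networks

The three kinds of order considered in [1] already separate on a ring. The argument for case 3 below is the familiar comparison of ascents and descents.

**Property 3.1.** Let $h=1$ and let $G$ be biconnected, with a cycle of at least $k(k+2)$ nodes. All origins and destinations can be served with

1. $2k$ instances, if the demands need all the types in any order;
2. $4k$ instances, if they all need the chain $1,\dots,k$;
3. $k(k+2)$ instances, if they may need any complete chain.

*Proof.* Join $o$ and $t$ to the cycle by disjoint paths, ending at $x$ and $y$. The demand can use either arc from $x$ to $y$.

In case 1, write $1,\dots,k$ twice around the cycle. One of the arcs contains $k$ consecutive instances, hence all the types.

In case 2, partition the cycle into four segments, carrying clockwise $1,\dots,k$ and $k,\dots,1$ alternately. If two consecutive segments avoid $x$ and $y$, they lie on one arc, and one of them is read as $1,\dots,k$. Otherwise $x$ and $y$ lie in opposite segments. The other two segments then carry the same sequence and are read in opposite directions on the two arcs.

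In case 3, use $k+2$ segments, each carrying $1,\dots,k$ clockwise. Let $\alpha$ and $\alpha'$ count the segments that avoid $x,y$ on the clockwise and on the anticlockwise arc, so that $\alpha+\alpha'\ge k$. A complete chain with $d$ descents splits into $d+1$ increasing runs, and also into $k-d$ decreasing runs. Either $\alpha\ge d+1$ or $\alpha'\ge k-d$, and the corresponding arc serves the chain. ■

**Remark 3.2.** On a ring with $h=1$, a weakly universal placement has cost at least $k^2/(2e)$. Indeed, there are at most $(L/k)^k$ ways to choose one instance per type, and simple paths visit the chosen nodes in at most $2k$ orders. Hence $(k/e)^k\le k!\le 2^k(L/k)^k$.

## 4 Number of instances on planar networks

In this section we state the main result and prove its first part. Table 1 summarizes the case $h=1$. All constants hidden in asymptotic notation are absolute.

**Theorem 4.1.** There are constants $c,C>0$ such that the following holds whenever $1\le h\le k/2$.

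1. If a planar network with $n$ nodes has a weakly universal placement of cost $L$, then
$$L\ge\max\{k,\;c\,k^{5/2}/\sqrt n\}\qquad\text{and}\qquad n\ge c\,k^{5/3}/h^{2/3}.$$
2. Every square grid with $n\ge C\max\{k^{5/3}/h^{2/3},\;k\ln^4k\}$ nodes has a universal placement of cost at most $C\max\{k,\;k^{5/2}/\sqrt n\}$.

For $h\le k/\ln^6k$ the first term of the maximum in the condition on $n$ is the larger one. For $h=1$ the second term is $O(k^{5/3})$ and can always be absorbed in $C$.

| Topology | Nodes needed | Minimum cost |
|---|---|---|
| Ring | $\Theta(k^2)$ | $\Theta(k^2)$ |
| Square grid | $\Theta(k^{5/3})$ | $\Theta(\max\{k,k^{5/2}/\sqrt n\})$ |
| Any planar network | $\Omega(k^{5/3})$ | $\Omega(\max\{k,k^{5/2}/\sqrt n\})$ |
| Full mesh | $\Theta(k)$ | $\Theta(k)$ |

*Table 1: Universal placements for $h=1$. The upper bounds on the cost assume that $n$ is at least a sufficiently large multiple of the quantity in the second column.*

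### 4.1 Orders of terminals along simple paths

**Definition 4.1.** Let $K$ be a set of nodes, called *terminals*. An ordering of $K$ is *traversable* if some simple path visits all the terminals in that order.

**Theorem 4.2.** There is a constant $C_0$ such that any set of $p\ge1$ terminals in a planar graph with $n$ nodes has at most $(C_0\sqrt{n/p})^p$ traversable orderings.

We recall three known results. Here $\mathrm{cr}(H)$ is the crossing number of $H$.

- **(S1)** [16] A planar graph with $\nu$ nodes and nonnegative node weights has a set of at most $3\sqrt\nu$ nodes whose removal leaves no component with more than $2/3$ of the total weight.
- **(S2)** [17] For every $m\ge1$, a planar graph with $\nu$ nodes has a set of $O(\nu/m)$ nodes whose removal leaves no component with more than $m^2$ nodes.
- **(S3)** [19] The nodes of a graph $H$ with $j\ge2$ nodes can be split into two sets of size at least $j/3$, joined by at most $1.58\,(16\,\mathrm{cr}(H)+\sum_v\deg(v)^2)^{1/2}$ edges. If all degrees are at most 4, this is at most $7\sqrt{\mathrm{cr}(H)+j}$.

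For two orderings $\sigma,\tau$ of $K$, let $H(\sigma,\tau)$ be the simple graph on $K$ that joins two terminals when they are consecutive in $\sigma$ or in $\tau$. We will find one ordering $\sigma$ such that $H(\sigma,\tau)$ has few crossings for every traversable $\tau$. We will then count the orderings $\tau$ with this feature.

In the next two properties, $G$ is a connected cubic planar graph with $\nu$ nodes, $K$ is a set of $p\ge2$ terminals, and $m=\lceil\sqrt{\nu/p}\,\rceil$. For a node set $A$, we write $\partial A$ for the number of edges leaving $A$.

**Property 4.1.** There is a set $B\supseteq K$ of $O(pm)$ nodes such that every component $A$ of $G-B$ has $\partial A\le36m$.

*Proof.* Start with the union $B$ of $K$ and the set given by (S2). Its size is $O(p+\nu/m)=O(pm)$. Put $x_+=\max\{x,0\}$ and
$$\Phi=\sum_A(\partial A-12m)_+,$$
where the sum is over the components of $G-B$. Initially $\Phi\le3|B|$.

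Suppose that a component $A$ has $\partial A>36m$. Weight each node of $A$ by its number of edges to $B$, apply (S1) to $A$, and add the resulting set to $B$. This set is nonempty and has at most $3m$ nodes, because $|A|\le m^2$.

The new components have weights $w_i\le\frac23\partial A$, with $\sum_iw_i\le\partial A$, and they gain at most $9m$ leaving edges in total. Moreover
$$\sum_i(w_i-12m)_+\le\partial A-24m .$$
This is clear if no term, or at least two terms, are positive. If exactly one is positive, it follows from $\frac13\partial A>12m$.

The new components thus contribute at most $\partial A-15m$ to $\Phi$, so $\Phi$ decreases by at least $3m$. Hence $|B|+\Phi$ never increases, and the process stops with $B$ at most four times its initial size. ■

**Property 4.2.** There is an ordering $\sigma$ of $K$ such that $\mathrm{cr}(H(\sigma,\tau))=O(pm)$ for every traversable ordering $\tau$.

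*Proof.* Take $B$ from Property 4.1. Call *parts* the components of $G-B$ and the single nodes of $B$. Each part $A$ is connected and satisfies $1\le\partial A\le36m$. Also $\sum_A\partial A\le6|B|=O(pm)$.

*Choice of $\sigma$.* Contract every part to a node and fix a rooted spanning tree $T$ of the resulting graph. Let $\sigma$ list the terminals in depth-first order. Let $T_i$ be the path of $T$ from $\sigma_i$ to $\sigma_{i+1}$, and let $d_A$ be the number of paths $T_i$ that contain the part $A$.

The terminals below an edge of $T$ are consecutive in $\sigma$, so each edge lies on at most two paths $T_i$. Let $\deg A$ be the degree of $A$ in the union of these paths, or zero if $A$ is outside it. Then $d_A\le2\deg A\le2\partial A$. The union is a tree with at most $p$ leaves, so $\sum_A(\deg A-2)_+\le p$. It follows that
$$\sum_Ad_A\,\partial A\le4\sum_A\partial A+2\cdot36m\cdot p=O(pm),\qquad \sum_Ad_A^2\le2\sum_Ad_A\,\partial A=O(pm). \tag{1}$$

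*Simplifying the graph.* Let $P$ be a simple path that visits $K$ in the order $\tau$. We may assume that both its ends are terminals. Inside a component $A$ of $G-B$, the path $P$ has at most $\partial A$ maximal subpaths, since each is entered through a different edge. Extend these subpaths to a partition of $A$ into connected sets, each containing one subpath. If there is no subpath, take $A$ as the only set. Contract all these sets and delete loops.

We obtain a plane graph $G'$ in which each part $A$ is connected and has at most $\partial A$ nodes. The path $P$ becomes a simple path $P'$, still visiting $K$ in the order $\tau$. Choose a spanning tree inside each part and add one edge for each edge of $T$. This gives a spanning tree $T'$ of $G'$. Its path from $\sigma_i$ to $\sigma_{i+1}$ meets only parts that lie on $T_i$.

*The drawing.* A thin neighborhood of $T'$ in the plane is a closed disc. Cutting it once across each edge of $T'$ divides it into cells, one for each node. After a homeomorphism of the plane, the disc is round and the cuts are disjoint chords, so every cell is convex. Put each node at a point in general position inside its cell, and join it by straight segments to the points where its edges leave the cell. This is still a plane drawing of $G'$.

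Draw the edges $\tau_i\tau_{i+1}$ along $P'$. They do not cross each other. Draw each edge $\sigma_i\sigma_{i+1}$ as a straight segment. This segment crosses only the chords that separate its ends, so it visits only the cells of the path of $T'$ between them.

In each such cell it crosses $P'$ at most twice. Two of these segments cross at most once, and only if their paths $T_i$ share a part. The number of crossings is therefore at most $2\sum_Ad_A\,\partial A+\sum_Ad_A^2$, which is $O(pm)$ by (1). ■

**Property 4.3.** For every $\gamma\ge1$ there is a constant $C_\gamma$ with the following property. If $\sigma$ is an ordering of a set $K$ of size $p$ and $m\ge1$ is an integer, then at most $(C_\gamma m)^p$ orderings $\tau$ satisfy $\mathrm{cr}(H(\sigma,\tau))\le\gamma pm$.

*Proof.* Fix such a $\tau$ and put $H=H(\sigma,\tau)$, which has maximum degree at most 4. Split $K$ by (S3), then split the two induced subgraphs, and continue down to single nodes. Each edge of $H$ is cut exactly once.

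For $i\ge1$, say that a set $S$ of this recursion has *level* $i$ if $(3/2)^{i-1}m<|S|\le(3/2)^im$. A split reduces the size by a factor of at least $3/2$, so the sets of one level are disjoint. There are at most $(2/3)^{i-1}p/m$ of them. Their sizes sum to at most $p$, and the crossing numbers of their induced subgraphs sum to at most $\gamma pm$. By the Cauchy–Schwarz inequality, the number of edges cut at level $i$ is at most
$$7\sqrt{(2/3)^{i-1}p/m}\,\sqrt{\gamma pm+p}\;\le\;7\sqrt{\gamma+1}\,(2/3)^{(i-1)/2}\,p. \tag{2}$$

Arrange $K$ on a line so that every set of the recursion is an interval. Cut the line into consecutive groups of $m$ nodes, the last possibly smaller, and let $\beta(v)$ be the index of the group of $v$. An edge $uv$ cut at level $i$ has $|\beta(u)-\beta(v)|\le2^i$. Every other edge is cut in a set of size at most $m$, and has $|\beta(u)-\beta(v)|\le1$. Since $H$ has at most $2p$ edges, (2) gives
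$$\sum_{uv\in E(H)}\log_2\bigl(1+|\beta(u)-\beta(v)|\bigr)\le\kappa p,$$
where $\kappa$ depends only on $\gamma$.

Thus both $(\beta(\sigma_i))_i$ and $(\beta(\tau_i))_i$ are integer sequences $x_1,\dots,x_p$ with $1\le x_1\le p$ and $\prod_i(1+|x_{i+1}-x_i|)\le2^{\kappa p}$. Give each integer sequence with $1\le x_1\le p$ the weight $\prod_i(1+|x_{i+1}-x_i|)^{-2}$. Since $\sum_{d\in\mathbb Z}(1+|d|)^{-2}<3$, the total weight is at most $p\,3^{p-1}\le6^p$. Each of our sequences has weight at least $4^{-\kappa p}$, so there are at most $(6\cdot4^\kappa)^p$ of them.

As $\sigma$ is fixed, the first sequence determines $\beta$. The second then leaves at most $m$ choices for each $\tau_i$. Hence $C_\gamma=(6\cdot4^\kappa)^2$ works. ■

*Proof of Theorem 4.2.* We may assume $p\ge4$. Add edges to make the graph a plane triangulation. Replace each node of degree $d$ by a cycle of length $d$, attaching the former edges in their cyclic order. The result is a connected cubic planar graph with $\nu<6n$ nodes. Represent each terminal by any node of its cycle.

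Traversable orderings remain traversable. A path enters and leaves a cycle at different nodes, and one of the two arcs between them contains the representative. At its two ends, the path can start or stop at the representative. Properties 4.2 and 4.3 now apply, with $m=\lceil\sqrt{\nu/p}\,\rceil\le4\sqrt{n/p}$. ■

### 4.2 Lower bound on the number of instances

**Theorem 4.3.** Let $0<\delta\le1/2$ and $h\le(1-\delta)k$. A weakly universal placement of cost $L$ on a planar network with $n$ nodes satisfies
$$L\sqrt n\ge c_0\,\delta^4k^{5/2},$$
where $c_0>0$ is an absolute constant.

*Proof.* Put $s=\lceil\delta k/2\rceil$ and $\eta=(1-\delta)k$. There are at least $((1-\delta/2)k)^s$ chains of length $s$. Each is a prefix of a complete chain, so it is served.

Suppose that such a chain is served using exactly $p$ distinct nodes. It is determined by the set $K$ of these nodes, their order, the number of functions applied at each of them, and the functions themselves. We bound these choices in turn.

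- By Theorem 4.2, the number of orders is at most $(C_0\sqrt n)^p/\sqrt{p!}$.
- The numbers of functions can be chosen in $\binom{s-1}{p-1}\le s^p/p!$ ways.
- The functions can then be chosen in at most $\eta^{s-p}\prod_{v\in K}|F_v|$ ways.
- The sum of $\prod_{v\in K}|F_v|$ over all sets $K$ of size $p$ is at most $L^p/p!$.

With $z=C_0sL\sqrt n/\eta$, we obtain
$$\bigl((1-\delta/2)k\bigr)^s\le\eta^s\sum_{p\ge1}\frac{z^p}{(p!)^{5/2}}\le\eta^s\Bigl(\sum_{p\ge0}\frac{z^{2p/5}}{p!}\Bigr)^{5/2}=\eta^s\exp\bigl(\tfrac52z^{2/5}\bigr).$$
Since $\ln\frac{1-\delta/2}{1-\delta}\ge\delta/2$, this gives $z\ge(s\delta/5)^{5/2}$. Therefore
$$L\sqrt n\ge\frac{\eta\,s^{3/2}(\delta/5)^{5/2}}{C_0},$$
and the claim follows from $\eta\ge k/2$ and $s\ge\delta k/2$. ■

Part 1 of Theorem 4.1 follows by taking $\delta=1/2$ and using $k\le L\le hn$.

**Remark 4.1.** The bound does not depend on having $k!$ demands. For $h=1$, there is a single list of $O(k^2)$ complete chains such that every placement serving the list, on any planar network, has $L\sqrt n=\Omega(k^{5/2})$.

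*Proof.* Choose one instance per type and then a traversable ordering. This shows that a placement with $L\ge k$ serves at most $(L/k)^k(C_0\sqrt{n/k})^k$ complete chains. If $L\sqrt n\le c_1k^{5/2}$, for a small constant $c_1\le1$, this is at most $2^{-k}k!$.

Such a placement has $n\le k^3$ and $L\le\min\{n,k^{5/2}/\sqrt n\}\le k^{5/3}$. There are $2^{O(n)}$ planar graphs on $n$ nodes up to isomorphism [22], and each has at most $(nk+1)^L$ placements of cost at most $L$. So there are $2^{O(k^3)}$ networks and placements to exclude. Each of them serves $D$ independent random complete chains with probability at most $2^{-kD}$. The union bound excludes them all for some $D=O(k^2)$. ■

## 5 Placement on the square grid

The construction cuts a complete chain into subchains of length $m$. Each subchain is served in a region that holds at most four instances of every type. An unfavorable subchain may not fit a given region, so we let it choose among several regions, which the path can visit in any order.

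### 5.1 Combining modules

**Definition 5.1.** A *module* of side $a\ge2$ is an $a\times a$ grid with a placement. Its *entry* and *exit* are its bottom left and bottom right corners. It *accepts* a sequence of types if some simple path in the module, from entry to exit, serves the sequence.

Every module accepts the empty sequence. The next property lets a simple path make $\lambda$ passes over a list of modules.

**Property 5.1.** Let $U_1,\dots,U_p$ be modules of side $a$, and let $\lambda\ge1$ be an integer. There is a module $U$ with $O(p(a^2+\lambda^2))$ nodes, whose side depends only on $p,a,\lambda$ and whose instances are those of one copy of each $U_i$, with the following feature. Choose any sequences $w_i$ accepted by $U_i$, and any map $\rho:\{1,\dots,p\}\to\{1,\dots,\lambda\}$. Then $U$ accepts the concatenation of the $w_i$ by increasing $\rho(i)$, with ties broken by increasing $i$.

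*Proof.* We route $\mu=2\lambda-1$ disjoint paths, called *lanes*, past all the modules.

*Shifting lanes.* In a grid with columns $0,\dots,\mu+1$, any rows $y_1<\dots<y_\mu$ on the left can be joined to any rows $y'_1<\dots<y'_\mu$ on the right by disjoint paths. Lane $i$ runs horizontally, except in column $\mu+1-i$ if $y'_i>y_i$, or in column $i$ if $y'_i<y_i$. Of two ascending lanes the higher one turns first, and of two descending lanes the lower one turns first. In all other cases the two lanes use disjoint ranges of rows. So the lanes never meet.

*One tile.* Take the rows $-\mu,\dots,a+\mu$. Put a module on the rows $0,\dots,a-1$, with $\mu+2$ free columns on each side. The lanes enter and leave this tile on the rows $1,\dots,\mu$.

Any chosen lane $j$ can be sent through the module. Shift lane $i$ to row $i-j$ if $i\le j$, and to row $a-1+i-j$ if $i>j$. Lane $j$ then crosses the module from entry to exit along any desired simple path, while the other lanes pass below or above it. Shift the lanes back on the right.

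*All tiles.* Arrange the tiles in a $\lceil\sqrt p\,\rceil\times\lceil\sqrt p\,\rceil$ array, completing the list with modules without instances. The rows of the array are traversed alternately from left to right and from right to left. In the latter rows the tiles are rotated by 180 degrees. This reverses the vertical order of the lanes, so consecutive rows can be joined by $\mu$ nested U-turns in a margin of $\mu$ columns.

For $1\le i<\lambda$, join the last nodes of lanes $2i-1$ and $2i$, and the first nodes of lanes $2i$ and $2i+1$. The lanes now form one simple path, which runs forward along the odd lanes in increasing order. In the tile of $U_i$, send lane $2\rho(i)-1$ through the module along a path that serves $w_i$. The whole path serves the required concatenation.

*Entry and exit.* Pad the array to a square and extend the two ends of the path horizontally to its boundary. Add one surrounding cycle of nodes. On this cycle, two disjoint paths join the two ends to the bottom corners. They do not depend on $\rho$ or on the $w_i$, so after a reflection, if needed, the path starts at the entry. The side is $O(\sqrt p\,(a+\lambda))$. ■

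**Remark 5.1.** Theorem 4.2 is tight, up to the value of $C_0$, for $p\le n\le p^3$. Apply Property 5.1 to $p$ modules of side 2, with a terminal at each entry and $\lambda\le p$. An ordering arises from at most $\binom{p+\lambda-1}{p}\le4^p$ maps $\rho$, because $\rho$ is nondecreasing along it. So a grid with $O(p\lambda^2)$ nodes has at least $(\lambda/4)^p$ traversable orderings.

### 5.2 Distribution of the VNF types

Fix an integer $m$ with $1\le m\le k$, and put
$$r=k/m,\qquad b=\bigl\lceil\min\{m,\sqrt r\}\,\ln(er)\bigr\rceil .$$
Since $1\le\ln(er)\le2\sqrt r$, we have $1\le b\le4r$. Also $b=O(m\ln k)$.

**Definition 5.2.** A *distribution* is a list of $8m$ subsets of $F$, called *racks*, such that each rack has at most $8(r+m)$ types and each type lies in at most four racks. A set $S\subseteq F$ *fits* the distribution if its types can be assigned to distinct racks that contain them.

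**Property 5.2.** There are $2b$ distributions such that every set of at most $m$ types fits more than $b$ of them.

*Proof.* Let each type choose four of the $8m$ racks, independently and uniformly, with repetition allowed. Call a set of $j$ types *deficient* if its choices cover fewer than $j$ racks. For $1\le j\le m$, the probability that a given set of $x$ types contains a deficient subset of size $j$ is at most
$$\binom xj\binom{8m}j\Bigl(\frac j{8m}\Bigr)^{4j}\le\Bigl(\frac{e^2xj^2}{512\,m^3}\Bigr)^j\le\Bigl(\frac{xj^2}{64\,m^3}\Bigr)^j. \tag{3}$$

Let $\mathcal E$ be the event that no subset of $F$ of size at most $m/\sqrt r$ is deficient and that no rack has more than $8(r+m)$ types. By (3) with $x=k$, the first condition fails with probability at most $\sum_{j\ge1}64^{-j}=1/63$. With $t=\lceil8(r+m)\rceil$, the second fails with probability at most
$$8m\binom{4k}{t}(8m)^{-t}\le8m\Bigl(\frac{er}{2t}\Bigr)^t\le8m\,4^{-8m}<\frac1{100}.$$
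Hence $\Pr(\mathcal E)\ge1/2$.

Fix a set $S$ of $m$ types, and put $j_1=\max\{1,m/\sqrt r\}$. If $\mathcal E$ holds and $S$ does not fit, Hall's theorem gives a deficient subset of $S$ of size at least $j_1$. By (3) with $x=m$,
$$\Pr(S\text{ does not fit}\mid\mathcal E)\le2\sum_{j\ge j_1}64^{-j}\le16^{-j_1}.$$

Draw $2b$ distributions independently, each conditioned on $\mathcal E$. The probability that $S$ fails to fit at least $b$ of them is at most $4^b16^{-j_1b}\le4^{-j_1b}$. Since $j_1\min\{m,\sqrt r\}=m$, we have $j_1b\ge m\ln(er)$, so this probability is smaller than $(er)^{-m}$. There are at most $\binom km\le(er)^m$ sets $S$. Thus some outcome works for all of them, and hence for their subsets. ■

### 5.3 A universal placement

**Theorem 5.1.** There is a constant $C_1$ such that, for all integers $h\ge1$ and $1\le m\le k$, every square grid with at least
$$C_1\Bigl(\frac{k^2}{hm}+km^2+km\ln^2k\Bigr)$$
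nodes has a universal placement of cost at most $120\,k^2/m$.

*Proof.* Take the distributions of Property 5.2. We apply Property 5.1 at four levels.

1. *Racks.* Spread the types of a rack over the entries of $\lceil8(r+m)/h\rceil$ modules of side 2, with at most $h$ types on each. Combine them with $\lambda=1$. The result has $O(r/h+m)$ nodes and accepts each single type of the rack.

2. *Blocks.* Combine the $8m$ racks of a distribution with $\lambda=m$. The resulting *block* has $O(k/h+m^3)$ nodes and at most $4k$ instances. It accepts every chain of length at most $m$ whose types fit the distribution. Indeed, we give pass number $i$ to the rack assigned to the $i$-th type, and the empty sequence to the unused racks.

3. *Groups.* Combine the blocks of the $2b$ distributions with $\lambda=b$. The resulting *group* has $O(b(k/h+m^3+b^2))$ nodes. It accepts every chain of length at most $bm$. Indeed, such a chain splits into at most $b$ subchains of length at most $m$. Each fits more than $b$ distributions, so they can be assigned greedily to distinct blocks. We give pass number $i$ to the block of the $i$-th subchain.

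4. *Complete chains.* Combine $g=\lceil r/b\rceil$ copies of the group with $\lambda=1$. Since $gbm\ge k$, the resulting module $U$ accepts every complete chain.

We have $gb\le r+b\le5r$. So $U$ contains at most $10r$ blocks and at most $40k^2/m$ instances. Its number of nodes is
$$O\bigl(r(k/h+m^3+m^2\ln^2k)\bigr)=O\Bigl(\frac{k^2}{hm}+km^2+km\ln^2k\Bigr).$$

It remains to serve all origins and destinations. Place three copies of $U$ side by side. Join the exit of each of the first two to the entry of the next. Join the last exit to the first entry by a path in the row below. The resulting graph $W$ is biconnected, has at most $120k^2/m$ instances, and is a subgraph of the given grid if $C_1$ is large enough.

Let $o\ne t$ be nodes of the grid. By Menger's theorem, two disjoint paths lead from $o$ and $t$ to $W$ and meet it only in their last nodes $x$ and $y$. Some copy $U'$ of $U$ contains neither $x$ nor $y$. By Menger's theorem in $W$, the two paths extend disjointly until they first meet $U'$. They do so at its entry and its exit, since no other node of $U'$ has a neighbor in $W-U'$.

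If the path from $o$ reaches the entry, cross $U'$ along a path that serves the required chain. Otherwise take a path that serves the reversed chain and follow it backwards. In both cases we obtain a simple path from $o$ to $t$ that serves the chain. ■

*Proof of part 2 of Theorem 4.1.* Let $C\ge12C_1$ and put $\xi=\sqrt{n/(3C_1k)}$.

If $\xi\ge k$, apply Theorem 5.1 with $m=k$. Its three terms are each at most $k^3$, and the cost is at most $120k$.

Otherwise take $m=\lfloor\xi\rfloor$. The hypothesis on $n$ gives $\xi\ge2\max\{(k/h)^{1/3},\ln^2k\}\ge2$, so $m\ge\xi/2\ge\max\{(k/h)^{1/3},\ln^2k\}$. Each of the three terms in Theorem 5.1 is then at most $km^2\le n/(3C_1)$. The cost is at most $240k^2/\xi=O(k^{5/2}/\sqrt n)$. ■

## 6 Conclusions

We have determined, up to constant factors, how many VNF instances the best planar network needs to serve all orders of $k$ functions on simple paths, when a node hosts one function and there are no capacities. The smallest such network has $\Theta(k^{5/3})$ nodes. With $n$ nodes above this threshold, $\Theta(\max\{k,k^{5/2}/\sqrt n\})$ instances are needed, and the square grid is optimal. On these grids, letting a node host up to half of the types saves only a constant factor, whereas letting it host all of them brings the cost down to $k$.

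Three questions remain open. Our placement is obtained by a probabilistic argument, and an explicit one is not given. For $k/\ln^6k<h\le k/2$, our bounds on the size of the smallest network differ by a factor of up to $O(\ln^4k)$. Finally, Property 4.2 uses a drawing in the plane, and we do not know whether Theorem 4.2 extends to all networks that exclude a fixed minor.

## References

[1] B. Addis, G. Carello, F. De Bettin, and M. Gao. On a Virtual Network Function Placement and Routing problem: properties and formulations. Preprint halshs-01643064v1, 2017.

[2] B. Addis, G. Carello, and M. Gao. On a virtual network functions placement and routing problem: some properties and a comparison of two formulations. *Networks*, 75, 2020.

[3] A. Aggarwal, M. Klawe, D. Lichtenstein, N. Linial, and A. Wigderson. A lower bound on the area of permutation layouts. *Algorithmica*, 6:241–255, 1991.

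[4] Z. Allybokus, N. Perrot, J. Leguay, L. Maggi, and E. Gourdin. Virtual function placement for service chaining with partial orders and anti-affinity rules. arXiv:1705.10554, 2017.

[5] V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.

[6] S. N. Bhatt and F. T. Leighton. A framework for solving VLSI graph layout problems. *Journal of Computer and System Sciences*, 28:300–343, 1984.

[7] D. K. Blandford, G. E. Blelloch, and I. A. Kash. Compact representations of separable graphs. In *Proceedings of SODA*, 2003.

[8] M. Cutler and Y. Shiloach. Permutation layout. *Networks*, 8:253–278, 1978.

[9] M. Engen and V. Vatter. Containing all permutations. *American Mathematical Monthly*, 128:4–24, 2021.

[10] D. Fotakis, R. Pagh, P. Sanders, and P. Spirakis. Space efficient hash tables with worst case constant access time. *Theory of Computing Systems*, 38:229–248, 2005.

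[11] G. N. Frederickson. Fast algorithms for shortest paths in planar graphs, with applications. *SIAM Journal on Computing*, 16:1004–1022, 1987.

[12] H. Gupta. On permutation-generating strings and rosaries. In *Combinatorics and Graph Theory*, Lecture Notes in Mathematics 885, Springer, 1981.

[13] Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai. Batch codes and their applications. In *Proceedings of STOC*, 2004.

[14] M. Klawe and T. Leighton. A tight lower bound on the size of planar permutation networks. *SIAM Journal on Discrete Mathematics*, 5:558–563, 1992.

[15] D. J. Kleitman and D. J. Kwiatkowski. A lower bound on the length of a sequence containing all permutations as subsequences. *Journal of Combinatorial Theory, Series A*, 21:129–136, 1976.

[16] R. J. Lipton and R. E. Tarjan. A separator theorem for planar graphs. *SIAM Journal on Applied Mathematics*, 36:177–189, 1979.

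[17] R. J. Lipton and R. E. Tarjan. Applications of a planar separator theorem. *SIAM Journal on Computing*, 9:615–627, 1980.

[18] T. Lukovszki, M. Rost, and S. Schmid. Approximate and incremental network function placement. arXiv:1706.06496, 2017.

[19] J. Pach, F. Shahrokhi, and M. Szegedy. Applications of the crossing number. *Algorithmica*, 16:111–117, 1996.

[20] J. Pach and R. Wenger. Embedding planar graphs at fixed vertex locations. *Graphs and Combinatorics*, 17:717–728, 2001.

[21] S. Radomirović. A construction of short sequences containing all permutations of a set as subsequences. *Electronic Journal of Combinatorics*, 19(4), 2012.

[22] G. Turán. On the succinct representation of graphs. *Discrete Applied Mathematics*, 8:289–294, 1984.
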